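# Closed-Form Invariance-Aware Smoothing Certificates for Every Group of Isometries

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing gives stronger guarantees when the base classifier is known to be invariant under a group. The best such guarantee is determined by a testing problem between two Gaussian mixtures, which rarely has an explicit solution. We derive a closed-form certificate for every closed group of isometries, including permutations and reflections. It depends on one number, the cosine $c$ between the clean and the perturbed input under the group-averaged Gaussian kernel. We prove that the two noisy orbits satisfy $1+\chi^2\le c^{-2}$ in every dimension and at every noise level. A prediction made with probability $p>1/2$ is therefore robust whenever $c^2>4p(1-p)$. We then show that the same kernel characterizes the tight certificate, up to a factor of two in the noise level for all translation groups, and up to universal constants for all compact abelian groups. A converse for permutations remains open.

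## 1 Introduction

Models for point clouds, molecules and images are often designed to ignore translations, rotations or the order of their inputs [1, 2]. Such a model has fewer ways to tell a perturbed input from a clean one. A robustness certificate should be able to use this.

Schuchardt and Günnemann [3] began the study of this idea for randomized smoothing and proposed two kinds of certificates. Their *orbit-based* certificate is explicit, but it only uses the distance between two orbits. Their *tight* certificates use all available information. They derived these for translations, and for rotations and roto-translations in two and three dimensions. Only the one for translations has a closed form. Tight certificates for reflections and permutations, and the invariances of images, were left open.

For a compact group, the Neyman–Pearson lemma identifies the worst-case classifier as a likelihood ratio test between two Gaussian mixtures. The difficulty is to understand its error, which is a high-dimensional integral involving a ratio of integrals over the group. We therefore ask: *Is there an explicit quantity that measures, for an arbitrary group, how much robustness invariance provides?*

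We show that a normalized group-averaged Gaussian kernel serves this purpose. It gives a valid certificate for every group of isometries. For abelian groups, it also limits what any certificate based on invariance and the prediction probability can achieve.

Our main contributions are

- an inequality that bounds the divergence between any two noisy orbits by three Haar integrals, with no dependence on the dimension or the data norm (Theorem 1),
- closed-form certificates for all Euclidean invariances and for permutations, where the certified distance can exceed the orbit-based radius by a factor of order $\sqrt N/\log N$,
- converse theorems for all translation groups and all compact abelian groups (Theorems 2 and 3), which extend to the standard symmetry groups of images.

## 2 Related work

**Invariance-aware certificates.** Randomized smoothing was developed in [4, 5], and certificates based on $f$-divergences in [6]. We adopt the gray-box setting of [3]. It was extended to equivariant tasks in [7], where perturbations are measured by distances between orbits.

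**Divergences between Gaussian mixtures.** When one distribution is a single Gaussian, the $\chi^2$-divergence is an exponential moment of an inner product. This is Ingster's second moment method [8]; see [9] for recent geometric results. Theorem 1 extends that identity to an inequality between two mixtures. The standard bounds for two mixtures use differences of moments and carry a factor exponential in the squared signal-to-noise ratio [10, 11]. Other work treats the high-noise limit [12], bounds polynomial tests by recursively defined cumulants [13], compares a permutation mixture with its i.i.d. counterpart [14], or compares divergences with one another under bounded support [15].

**Group-averaged kernels.** These kernels were proposed for classification in [16] and appear inside the worst-case classifier of [3]. For lattices, the Kullback–Leibler part of Theorem 1 follows from an inequality of Regev and Stephens-Davidowitz [17]. Their work also uses the sum-and-difference identity for products of Gaussians that underlies our converse.

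**Correlation inequalities.** Theorem 3 uses Ginibre's inequalities [18]. Corollary 3 compares a disordered spin system with a pure one. For the circle group, such a comparison is due to Messager, Miracle-Solé and Pfister [19] and was applied by Garban and Spencer [20].

**Orthogonal research directions.** Transformation-specific smoothing [21] certifies a model against transformations under which it is not invariant. Here invariance is an assumption, and the perturbation is arbitrary.

## 3 Background

### 3.1 Randomized smoothing

Inputs lie in $\mathbb R^{N\times D}$, with the Frobenius inner product and norm. Throughout, $\xi$ is a standard Gaussian. Let $h(Z)\in[0,1]$ be the probability that a possibly randomized base classifier assigns the label $y^*$ to $Z$. Suppose that the clean input $X$ has prediction probability $p=\mathbf E\,h(X+\sigma\xi)\in(\frac12,1)$. The smoothed prediction is preserved at $X'$ if $\mathbf E\,h(X'+\sigma\xi)>\frac12$. Without further information, this is guaranteed exactly when $\|X'-X\|<\sigma\Phi^{-1}(p)$ [5].

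### 3.2 Group invariance and Haar measures

Let $\mathbb T$ be a closed subgroup of the isometry group of $\mathbb R^{N\times D}$. We write $tX$ for its action and $[X]$ for the orbit of $X$. A function is *invariant* if it is constant on orbits. Let $\eta$ be a left Haar measure on $\mathbb T$, normalized to mass one if $\mathbb T$ is compact.

## 4 Problem setting

We assume that $h$ is invariant. The *tight certificate* at $(\sigma,p)$ covers $X'$ if every invariant $h$ with $\mathbf E\,h(X+\sigma\xi)\ge p$ satisfies $\mathbf E\,h(X'+\sigma\xi)>\frac12$.

Let $P_X$ be the law of $X+\sigma\xi$, restricted to the invariant Borel sets, and let $\ell=dP_{X'}/dP_X$. With expectations under $P_X$, define
$$\chi^2_\sigma(X'\|X)=\mathbf E(\ell-1)^2,\qquad \mathrm{KL}_\sigma(X'\|X)=\mathbf E\,\ell\log\ell,\qquad \rho_\sigma(X,X')=\mathbf E\sqrt\ell .$$
For compact $\mathbb T$, these equal the corresponding quantities for the *Haar mixtures* $tX+\sigma\xi$ and $tX'+\sigma\xi$ with $t\sim\eta$. Indeed, the mixtures have invariant densities and agree with $P_X,P_{X'}$ on invariant sets.

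The Bhattacharyya coefficient $\rho_\sigma$ limits what can be certified (proof in Appendix C).

**Lemma 1.** *If the tight certificate at $(\sigma,p)$ covers $X'$, then $\rho_\sigma(X,X')^2\ge2(1-p)$.*

We express it as a length, the *statistical distance* $b_\sigma(X,X')=\sigma\sqrt{-8\log\rho_\sigma(X,X')}$. For the trivial group, this is $\|X-X'\|$.

## 5 Kernel-based gray-box certificates

**Definition 1.** The *group-averaged kernel*, *kernel cosine* and *kernel distance* at bandwidth $s$ are
$$\kappa_s(X,X')=\int_{\mathbb T}e^{-\|X-tX'\|^2/2s^2}\,d\eta(t),\qquad c_s=\frac{\kappa_s(X,X')}{\sqrt{\kappa_s(X,X)\,\kappa_s(X',X')}},\qquad d_s=s\sqrt{-2\log c_s}.$$

Appendix A shows that $\kappa_s$ is finite and symmetric and that $0<c_s\le1$. For the trivial group, $d_s=\|X-X'\|$. Our main result is the following (proof in Appendix A).

**Theorem 1.** *For every closed group of isometries, all $X,X'$ and all $\sigma>0$,*
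$$1+\chi^2_\sigma(X'\|X)\le\frac{\kappa_\sigma(X,X)\,\kappa_\sigma(X',X')}{\kappa_\sigma(X,X')^2}=e^{d_\sigma^2/\sigma^2},$$
$$\mathrm{KL}_\sigma(X'\|X)+\mathrm{KL}_\sigma(X\|X')\le d_\sigma^2/\sigma^2 .$$
*Moreover, $\rho_\sigma\ge\sqrt{c_\sigma}$, that is, $b_\sigma\le\sqrt2\,d_\sigma$.*

Both displayed bounds are equalities for the trivial group. The first is also an equality whenever the group fixes $X$, where it is Ingster's identity.

**Corollary 1 (Kernel certificate).** *If $h$ is invariant and has prediction probability $p$ at $X$, then*
$$\mathbf E\,h(X'+\sigma\xi)\ge p-\sqrt{(c_\sigma^{-2}-1)\,p(1-p)} .$$
*In particular, the prediction is preserved at $X'$ if $c_\sigma(X,X')^2>4p(1-p)$.*

### 5.1 Certification methodology

The obstacle in bounding $\chi^2$ is the mixture density in its denominator. We avoid that density by working directly with the classifier. Let $k(a,b)=e^{-\|a-b\|^2/2\sigma^2}$ and $k(\mu,\nu)=\iint k\,d\mu\,d\nu$. The key step involves no group.

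**Lemma 2.** *Let $\mu,\nu$ be finite measures and $h,h'$ bounded nonnegative Borel functions. Suppose that $\mathbf E\,h(a+\sigma\xi)^2\le1$ for $\mu$-almost all $a$, and $\mathbf E\,h'(b+\sigma\xi)^2\le1$ for $\nu$-almost all $b$. Then*
$$\iint k(a,b)\,\mathbf E\big[h(b+\sigma\xi)\,h'(a+\sigma\xi)\big]\,d\mu(a)\,d\nu(b)\le\sqrt{k(\mu,\mu)\,k(\nu,\nu)} .$$

The hypothesis controls $h$ around the points $a$, while the conclusion evaluates it around the points $b$. The proof translates $h$ separately for each mixture component, so that the Cameron–Martin formula exchanges the two centers. Theorem 1 follows by placing Haar measure on the two orbits.

**Applying the certificate** requires three Haar integrals and the usual lower confidence bound on $p$. One may also use any closed subgroup, any representatives of the two orbits, and any bandwidth $s\le\sigma$. For the last option, absorb the remaining noise into $h$. By Lemma 2, even the kernel cosine between two finite weighted subsets of the orbits gives a valid certificate.

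**Comparison to the orbit-based certificate.** The robustness condition reads $d_\sigma<\sigma\sqrt{-\log(4p(1-p))}$. The right side is at least $\sigma\Phi^{-1}(p)/\sqrt2$, as one sees by comparing the Gaussian measure of a square with that of its inscribed disc. With the trivial subgroup and optimally aligned inputs, we therefore lose at most a factor $\sqrt2$. In practice, one can take the union of the two certified regions.

### 5.2 Translation, rotation and reflection invariance

For a linear group, the norms cancel from the cosine:
$$c_\sigma=\frac{B(X,X')}{\sqrt{B(X,X)B(X',X')}},\qquad B(X,X')=\int e^{\langle X,tX'\rangle/\sigma^2}d\eta(t).\tag{1}$$
For $SO(D)$ and $O(D)$, the integral depends only on the $D\times D$ matrix $X^TX'$. Adding translation invariance amounts to centering both inputs.

For $D=2$, view the rows as complex numbers and let $I_0$ be the modified Bessel function. Rotations give $B=I_0(|\sum_n\overline{X_n}X'_n|/\sigma^2)$. With reflections, this is averaged with $I_0(|\sum_nX_nX'_n|/\sigma^2)$.

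For adversarial scaling with $\sigma=0.5$, $\|X\|=0.01$ and $p=0.8$, the radii reported in [3] are $0.4$ (orbit-based) and $0.73$ (tight, by Monte Carlo). Since $I_0(1.41)\approx1/0.64$, Corollary 1 gives about $0.58$.

### 5.3 Permutation invariance

For the group $S(N)$ of row permutations, let $G(X,X')_{ij}=e^{-\|X_i-X'_j\|^2/2\sigma^2}$. Then
$$c_\sigma=\frac{\operatorname{per}G(X,X')}{\sqrt{\operatorname{per}G(X,X)\,\operatorname{per}G(X',X')}} .$$
These are permanents of nonnegative matrices, so $c_\sigma$ has a fully polynomial randomized approximation scheme [22]. The gain over the orbit-based certificate can be polynomial in $N$ (proof in Appendix B).

**Proposition 1.** *For infinitely many $N$, there are $X,X'\in\mathbb R^{N\times2}$ whose orbits are at distance $\Omega(\sigma\sqrt N/\log N)$, and for which Corollary 1 certifies every prediction with $p\ge0.63$.*

### 5.4 Invariance under arbitrary compact groups

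Let $\mathbb T$ be compact and linear, with moment tensors $T_j(X)=\int(tX)^{\otimes j}d\eta(t)$. Theorem 1 removes the exponential factor from the moment bound used in orbit recovery [10]. Both corollaries below are proved in Appendix B.

**Corollary 2.** *If $\mathcal M=\sum_{j\ge1}\|T_j(X)-T_j(X')\|^2/(j!\,\sigma^{2j})<1$, then $\chi^2_\sigma(X'\|X)\le c_\sigma^{-2}-1\le\mathcal M/(1-\mathcal M)$.*

For distinct orbits, $\chi^2_\sigma/\mathcal M\to1$ as $\sigma\to\infty$ [12]. Hence the $\chi^2$ bound in Theorem 1 is asymptotically exact at high noise for every compact group.

The theorem also limits how well the pose of an input can be estimated.

**Corollary 3.** *Let $Z=tX+\sigma\xi$ with $t\sim\eta$, and let $v$ be a vector in any finite-dimensional orthogonal representation of $\mathbb T$. Then*
$$\mathbf E\,\big\|\mathbf E[tv\mid Z]\big\|^2\le\frac1{B(X,X)}\int\langle v,tv\rangle\,e^{\langle X,tX\rangle/\sigma^2}d\eta(t).$$

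In Gaussian group synchronization, the left side is a correlation of the disordered model on the Nishimori line. The right side is the same correlation in the ferromagnet without disorder. The comparison used in [20] for the circle thus has a Gaussian counterpart for every compact group.

## 6 Optimality of kernel-based certificates

We now bound the kernel distance by the statistical distance. By Lemma 1, such a bound limits every certificate that uses only invariance and the prediction probability.

### 6.1 Translation groups and equal displacements

**Theorem 2.** *Suppose that, for each $t\in\mathbb T$, the displacement $\|Z-tZ\|$ is the same for all $Z\in[X]\cup[X']$. Then*
$$\sqrt{c_\sigma}\le\rho_\sigma\le c_{2\sigma},\qquad\text{equivalently}\qquad d_{2\sigma}\le b_\sigma\le\sqrt2\,d_\sigma .$$

The proof is in Appendix C. The hypothesis holds for all inputs if $\mathbb T$ consists of translations, as with periodic boundary conditions. It also holds for every closed subgroup of $O(D)$ if $X^TX=X'^TX'$ is a multiple of the identity.

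In these cases, whatever the tight certificate covers at $(\sigma,p)$, the kernel certificate covers at $(2\sigma,\frac{1+p}2)$. Indeed, $c_{2\sigma}^2\ge2(1-p)>(1+p)(1-p)$. The factor two in $\rho_\sigma\le c_{2\sigma}$ cannot be reduced, because the trivial group gives equality.

### 6.2 Abelian groups

A general perturbation changes the displacements. For cyclic shifts, this happens whenever it changes the power spectrum. The next theorem allows arbitrary perturbations (proof in Appendix D).

**Theorem 3.** *There is a universal constant $C$ with the following property. Let $\mathbb T$ be compact and abelian, and let $X,X',\sigma$ be arbitrary. For every $L\ge C(\sigma+b_\sigma(X,X'))$, there is a bandwidth $s\in[L,2L]$ with*
$$d_s(X,X')\le C\,b_\sigma(X,X').$$

Together with Theorem 1, this gives $b_s/\sqrt2\le d_s\le Cb_\sigma$. The constants do not depend on the group, the dimension or the inputs.

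**Corollary 4.** *Let $\mathbb T$ be compact, with a closed abelian subgroup $\mathbb A$ of index $n$. Suppose that the tight certificate for $\mathbb T$ at $(\sigma,p)$ covers $X'$. Then the kernel certificate for $\mathbb A$, applied to suitable representatives of $[X]$ and $[X']$, covers $X'$ at $(s,\frac34)$ for some*
$$s\le C'\sigma\sqrt{\log\frac n{1-p}},$$
*where $C'$ is universal.*

The growth as $p\to1$ is necessary even for the trivial group. For square images with cyclic shifts, quarter turns and flips, one has $n\le8$ at every resolution.

## 7 Limitations and broader impact

The certificate is valid for every closed group of isometries, but we have not proved a general converse for large non-abelian groups such as $S(N)$. The constant in Theorem 3 is large: our proof gives $C=3\cdot10^4$. We report no experiments. For some groups, such as graph isomorphisms, we know no efficient way to evaluate the full kernel.

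The freedom to choose $s$ in Theorem 3 is necessary. Consider cyclic shifts on $\mathbb R^n$ and the inputs $(r\pm\delta)e_1$, with $r=s\sqrt{\log n}$ and fixed $\delta>0$. Formula (1) gives $c_s^2\le4e^{-2r\delta/s^2}\to0$, although the inputs stay at distance $2\delta$.

**Broader impact.** Permutation-invariant models and periodic structures are common in chemistry and materials science, where robustness guarantees are useful. Our guarantees require exact invariance. They do not apply to invariance that is only learned from augmented data.

## 8 Conclusion

Three Haar integrals give an invariance-aware certificate for any closed group of isometries. For translation groups and compact abelian groups, they also describe the limits of invariance-aware certification, up to universal constants. The main remaining question is whether optimizing the weights in Lemma 2 gives such a characterization for every group.

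---

In the appendices we write $x=X$, $y=X'$ and $\mathbf E_xh=\mathbf E\,h(x+\sigma\xi)$.

## A Proof of Theorem 1

### A.1 Proof of Lemma 2

Rescale so that $\sigma=1$, and put $e_a(\xi)=\exp(\langle a,\xi\rangle-\|a\|^2)$. Completing the square gives, for every $\varphi\ge0$,
$$\mathbf E[\varphi(\xi)e_a(\xi)e_b(\xi)]=k(a,b)\,\mathbf E\,\varphi(\xi+a+b).\tag{2}$$
Define
$$F(\xi)=\int h(\xi-a)e_a(\xi)\,d\mu(a),\qquad F'(\xi)=\int h'(\xi-b)e_b(\xi)\,d\nu(b).$$
The integrands are Wick products with Gaussian exponentials [23], but we only use (2). By (2) and Tonelli's theorem,
$$\mathbf E\,FF'=\iint k(a,b)\,\mathbf E[h(\xi+b)h'(\xi+a)]\,d\mu(a)\,d\nu(b).$$
In the same way,
$$\mathbf E\,F^2=\iint k(a,a')\,\mathbf E[h(\xi+a')h(\xi+a)]\,d\mu(a)\,d\mu(a')\le k(\mu,\mu),$$
because the inner expectation is at most one by Cauchy–Schwarz. Likewise, $\mathbf E\,F'^2\le k(\nu,\nu)$. The claim follows from $(\mathbf E\,FF')^2\le\mathbf E\,F^2\,\mathbf E\,F'^2$. ∎

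### A.2 Passing to Haar measure

For a compact group, we can push $\eta$ forward to the two orbits. The following approximation also covers noncompact groups.

The set $U=\{t:\|t0\|\le1\}$ is compact. Choose a maximal 1-separated subset $\{t_i0\}$ of the points of $[0]$ with norm at most $R$. The translates $t_iU$ cover $\{t:\|t0\|\le R\}$, so this set has measure $O((1+R)^{ND})$. In particular, $\kappa_s$ is finite.

Let $w(t)=e^{-\epsilon\|t0\|}$, and let $\mu_x$ be the image of the finite measure $w\,d\eta$ under $t\mapsto tx$. Left invariance gives
$$\frac{k(\mu_x,\mu_y)}{\int w^2d\eta}=\int k(x,uy)\,\frac{\int w(t)w(tu)\,d\eta(t)}{\int w^2d\eta}\,d\eta(u).$$
The inner ratio lies between $e^{-\epsilon\|u0\|}$ and $e^{\epsilon\|u0\|}$. By dominated convergence, the expression tends to $\kappa_\sigma(x,y)$ as $\epsilon\to0$. Hence $\kappa_\sigma$ is symmetric and positive semidefinite, and $0<c_\sigma\le1$.

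### A.3 The divergence bounds

For invariant $h$, the law of $h(a+\sigma\xi)$ is the same for all $a$ in an orbit. Apply Lemma 2 to $\mu_x,\mu_y$ with $h'=1$, and let $\epsilon\to0$. For bounded invariant $h\ge0$, we obtain
$$c_\sigma\,\mathbf E_yh\le(\mathbf E_xh^2)^{1/2}.$$
For $h=\min(\ell,M)$, we have $\mathbf E_yh\ge\mathbf E_xh^2$, so $\mathbf E_xh^2\le c_\sigma^{-2}$. Letting $M\to\infty$ proves the $\chi^2$ bound.

Next take $h=e^{f/2}$ and $h'=e^{f'/2}$, with $f,f'$ bounded and invariant. By Jensen's inequality, the inner expectation in Lemma 2 is at least $\exp(\frac12\mathbf E_yf+\frac12\mathbf E_xf')$. After normalizing $h$ and $h'$, we get
$$\big(\mathbf E_yf-\log\mathbf E_xe^f\big)+\big(\mathbf E_xf'-\log\mathbf E_ye^{f'}\big)\le-2\log c_\sigma .$$
The suprema of the two brackets are the two KL divergences, by the Donsker–Varadhan formula.

Finally, Jensen's inequality gives $\rho_\sigma\ge e^{-\mathrm{KL}/2}$ for both orders of the arguments. Multiplying these bounds yields $\rho_\sigma^2\ge c_\sigma$. ∎

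**Proof of Corollary 1.** Since $0\le h\le1$, its variance under $P_x$ is at most $p(1-p)$. Thus
$$|\mathbf E_yh-p|=|\mathbf E_x(\ell-1)(h-p)|\le\sqrt{(c_\sigma^{-2}-1)p(1-p)}.$$
The right side is smaller than $p-\frac12$ exactly when $c_\sigma^2>4p(1-p)$. ∎

## B Group-specific results

### B.1 Proof of Corollary 2

Expanding (1) gives $B(x,y)=\langle\Psi_x,\Psi_y\rangle$, where $\Psi_x=\big(T_j(x)/(\sigma^j\sqrt{j!})\big)_{j\ge0}$. Since $T_0=1$, we have $\|\Psi_x\|\ge1$. The squared distance from $\Psi_x$ to the line through $\Psi_y$ is $(1-c_\sigma^2)\|\Psi_x\|^2$. It is at most $\|\Psi_x-\Psi_y\|^2=\mathcal M$. Hence $c_\sigma^2\ge1-\mathcal M$, and Theorem 1 applies. ∎

### B.2 Proof of Corollary 3

Take $\sigma=1$. The function $f(z)=\mathbf E[tv\mid Z=z]$ is equivariant, and the left side of the claim equals
$$Q=\mathbf E\|f(x+\xi)\|^2=\mathbf E\langle f(x+\xi),v\rangle.$$
Apply Theorem 1 to $(x,0)$ and $(x,\epsilon v)$ in the direct sum of the two representations. The invariant statistic $(z,w)\mapsto\langle f(z),w\rangle$ has mean zero and variance $Q$ at the first input. It has mean $\epsilon Q$ at the second. By Cauchy–Schwarz and (1),
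$$\epsilon^2Q\le\chi^2\le\frac1{B(x,x)}\int\big(e^{\epsilon^2\langle v,tv\rangle}-1\big)e^{\langle x,tx\rangle}d\eta(t).$$
Divide by $\epsilon^2$ and let $\epsilon\to0$. ∎

### B.3 Proof of Proposition 1

We use Barvinok's interpolation method. For $m\ge10$, let $N=m\lfloor2^m/(100m)\rfloor$ and $R=\sigma/\sqrt5$. Let $x$ list the vertices of a centered regular $m$-gon of radius $R$, each $N/m$ times. Let $y$ be its rotation by $\pi/m$. The orbits are at distance at least $2R\sin(\pi/2m)\sqrt N\ge2R\sqrt N/m$, and $m=O(\log N)$.

The two clouds have the same power sums in all degrees below $m$. Each entry of $T_j$ is a symmetric polynomial of degree $j$ in the rows, hence a polynomial in power sums of degree at most $j$. Therefore $T_j(x)=T_j(y)$ for $j<m$.

For $a,b\in\{x,y\}$, define
$$f_{ab}(w)=\frac1{N!}\operatorname{per}\big(e^{w\langle a_i,b_j\rangle/R^2}\big)_{ij}=\sum_{j\ge0}\frac{w^j}{j!R^{2j}}\langle T_j(a),T_j(b)\rangle .$$
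A complex matrix whose entries are all within $\frac12$ of $1$ has nonzero permanent [24, Section 3.6]. Thus $\log f_{ab}$ is analytic on $|w|\le0.4$, vanishes at zero, and has real part at most $0.4N$. By Carathéodory's inequality, its $j$th Taylor coefficient has modulus at most $0.8N/0.4^j$.

The coefficients of order below $m$ do not depend on $a,b$. At $w=R^2/\sigma^2=0.2$, each remaining tail is at most $1.6N2^{-m}$. By (1),
$$-\log c_\sigma=\tfrac12\log f_{xx}+\tfrac12\log f_{yy}-\log f_{xy}\le3.2N2^{-m}\le0.032 .$$
Hence $c_\sigma^2>0.937>4\cdot0.63\cdot0.37$. ∎

## C Proofs of Lemma 1 and Theorem 2

### C.1 Proof of Lemma 1

Choose $\lambda>0$ and $\theta\in[0,1]$ so that $h=\mathbb 1[\ell<\lambda]+\theta\,\mathbb 1[\ell=\lambda]$ has $\mathbf E_xh=p$. By assumption, $\mathbf E_yh>\frac12$. Therefore
$$\rho_\sigma=\mathbf E_y[h\ell^{-1/2}]+\mathbf E_x[(1-h)\ell^{1/2}]\ge\tfrac12\lambda^{-1/2}+(1-p)\lambda^{1/2}\ge\sqrt{2(1-p)}.\qquad∎$$

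### C.2 Proof of Theorem 2

The lower bound on $\rho_\sigma$ is part of Theorem 1. For the upper bound, let $\pi$ be the probability measure proportional to $e^{-\|x-tx\|^2/8\sigma^2}d\eta(t)$. By hypothesis, replacing $x$ by $y$ gives the same measure.

The measure $\pi$ is invariant under conjugation. Indeed, conjugation preserves its density by hypothesis, and it multiplies $\eta$ by a constant. This constant is one because $\pi$ has mass one.

Let $A_t$ be the linear part of $t$. For independent $t\sim\pi$ and standard Gaussian $\xi'$, define the random map
$$W(z)=\tfrac12(z+tz)+\tfrac\sigma2(I-A_t)\xi'.$$
By conjugation invariance, $W(t_0z)$ has the law of $t_0W(z)$ for each $t_0\in\mathbb T$. Given $t$, the point $W(x+\sigma\xi)$ is Gaussian with mean $\frac12(x+tx)$ and covariance $\sigma^2I$, since $A_t$ is orthogonal.

Consider the invariant function $\psi_x(z)=\int e^{-\|z-tx\|^2/4\sigma^2}d\eta(t)$. The parallelogram identity gives
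$$e^{-\|z-a\|^2/4\sigma^2}e^{-\|z-b\|^2/4\sigma^2}=e^{-\|a-b\|^2/8\sigma^2}e^{-\|z-(a+b)/2\|^2/2\sigma^2}.\tag{3}$$
Hence $W(x+\sigma\xi)$ has density
$$\frac{e^{-\|z-x\|^2/4\sigma^2}\,\psi_x(z)}{(2\pi\sigma^2)^{ND/2}\,\kappa_{2\sigma}(x,x)},$$
and the same formula holds for $y$.

The function $v(z)=\mathbf E\,(\psi_y/\psi_x)(W(z))$ is invariant. Using these densities and (3), with Jensen's inequality for the second relation, we find
$$\mathbf E_xv=\frac{\kappa_{2\sigma}(x,y)}{\kappa_{2\sigma}(x,x)},\qquad \mathbf E_y\frac1v\le\frac{\kappa_{2\sigma}(x,y)}{\kappa_{2\sigma}(y,y)}.$$
By Cauchy–Schwarz, $\rho_\sigma^2\le\mathbf E_xv\cdot\mathbf E_yv^{-1}\le c_{2\sigma}^2$. ∎

## D Proof of Theorem 3

The main work is the following statement at noise level one.

**Proposition 2.** *Let $\mathbb T$ be compact and abelian, and let $\varepsilon>0$. Suppose that $\chi^2_1(x\|y)$ and $\chi^2_1(y\|x)$ are at most $\varepsilon$. For every $L\ge140$, there is $s\in[L,2L]$ with $1-c_s(x,y)\le1300\,\varepsilon$.*

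We first show that the two power spectra are close in a weighted sense. This controls the kernel distance caused by changing the moduli. Theorem 2 then handles the phases.

### D.1 Coordinates and correlation inequalities

Move a fixed point of $\mathbb T$ to the origin. The space splits into invariant lines and planes. Pad each line with a second coordinate whose signal is zero; this changes neither the kernels nor the divergences of the Haar mixtures. We may thus assume that $\mathbb T$ acts on $\mathbb C^m=\mathbb R^{2m}$ by $(tz)_k=\zeta_k(t)z_k$, where the $\zeta_k$ are characters.

Let $R_k=\operatorname{Re}\zeta_k$. For $K\in[0,\infty)^m$, define
$$\mathcal Z(K)=\int e^{\sum_kK_kR_k}d\eta,\qquad d\pi_K=\mathcal Z(K)^{-1}e^{\sum_kK_kR_k}d\eta,$$
and write $\langle\cdot\rangle_K$ for expectation under $\pi_K$. Ginibre's inequalities [18] state that
$$\langle R_k\rangle_K\ge0,\qquad\operatorname{Cov}_K(R_k,R_l)\ge0.\tag{4}$$
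They are usually stated for functions $\cos(n\cdot\theta)$ on a torus. They pass to a closed subgroup by adding a coupling for each of its defining characters and sending these couplings to infinity. By (4), both $\mathcal Z(K)$ and $\langle R_k\rangle_K$ are nondecreasing in every coordinate of $K$.

Suppose that $K_k=\beta e^{\tau v_k}J_k$ for fixed $J\ge0$ and $v\in\mathbb R^m$. By (4) and $v_kv_l\le\frac12(v_k^2+v_l^2)$,
$$\operatorname{Var}_K\Big(\sum_kv_kK_kR_k\Big)\le\sum_kv_k^2K_k\sum_lK_l\operatorname{Cov}_K(R_k,R_l)=\sum_kv_k^2K_k\,\beta\partial_\beta\langle R_k\rangle_K .$$
Consequently,
$$\begin{aligned}\partial_\tau^2\log\mathcal Z(K)&=\sum_kv_k^2K_k\langle R_k\rangle_K+\operatorname{Var}_K\Big(\sum_kv_kK_kR_k\Big)\\&\le\sum_kv_k^2J_ke^{\tau v_k}\,\beta\partial_\beta\big(\beta\langle R_k\rangle_K\big).\end{aligned}\tag{5}$$
Every term of the last sum is nonnegative.

From now on, let $J_k=|x_k|^2$ and $J_k'=|y_k|^2$, and discard coordinates where both vanish. Put
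$$\delta_k=\frac{(J_k'-J_k)^2}{J_k+J_k'},\qquad u_k=\frac{2(J_k'-J_k)}{J_k+J_k'}\in[-2,2].$$
Then
$$u_kJ_k'=J_k'-J_k+\delta_k,\qquad u_kJ_k=J_k'-J_k-\delta_k,\qquad u_k^2J_k\le4\delta_k.\tag{6}$$

### D.2 The power spectra are close

**Lemma 3.** *Let $\beta_1=e^{-5}/4$. Under the hypothesis of Proposition 2,*
$$\beta_1\sum_k\delta_k\langle R_k\rangle_{\beta_1J}\le64\varepsilon,$$
*and the same bound holds with $J'$ in place of $J$.*

*Proof.* By symmetry, it suffices to treat $J$. For $0<\beta\le e^{-2}/4$ and $\tau\in[0,1]$, set
$$\lambda_k=2\sqrt{\beta e^{\tau u_k}}\le1,\qquad K_k=\beta e^{\tau u_k}J_k,\qquad \alpha(\beta,\tau)=\beta\sum_ke^{\tau u_k}\delta_k\langle R_k\rangle_K .$$
Let $V=\partial_\tau^2\log\mathcal Z(K)$. By (5) and (6),
$$V\le4\beta\,\partial_\beta\alpha.\tag{7}$$

**An auxiliary pair of mixtures.** Draw $t\sim\eta$ and $t'\sim\pi_K$ independently, and put $\omega_k=\frac12\zeta_k(t)(1+\zeta_k(t'))$. Let $q$ and $q'$ be the densities of
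$$(\lambda_kx_k\omega_k)_k+\xi\qquad\text{and}\qquad(\lambda_ky_k\omega_k)_k+\xi .$$
Write $\mathbf E,\mathbf E'$ for the two joint laws of $(t,t',z)$, and let $r=q'/q$.

Both densities arise from the Haar mixtures by the same random operation. It multiplies coordinate $k$ by $\frac12\lambda_k(1+\zeta_k(t'))$, which has modulus at most one, and adds noise to restore unit variance. Data processing gives
$$\mathbf E(r-1)^2\le\varepsilon,\qquad 0\le H:=\mathbf E'\log r\le\varepsilon.\tag{8}$$

Let $\gamma$ be the standard Gaussian density. The fields $M=\nabla\log(q/\gamma)$ and $M'=\nabla\log(q'/\gamma)$ are the posterior means of the two signals. The signals are bounded, which justifies the differentiations and integrations by parts below. With $Q(z)=\sum_ku_k|z_k|^2$, we bound
$$\Gamma=\mathbf E'Q(M')-\mathbf E\,Q(M)$$
from both sides.

**Structure of $q$.** Write $x^\lambda=(\lambda_kx_k)_k$. Half the squared norm of the first signal equals $\sum_kK_kR_k(t')$ plus a constant. In the joint density, this cancels the weight of $\pi_K$. Hence
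$$q(z)\propto\gamma(z)\Big(\int e^{\langle z,tx^\lambda\rangle/2}d\eta(t)\Big)^2,\tag{9}$$
and, given $z$, the elements $t$ and $tt'$ are independent with the same law. It follows that
$$\big|\mathbf E[\omega_k\mid z]\big|^2=\mathbf E[R_k(t')\mid z],\qquad\operatorname{div}_kM_k=\tfrac12\big(\lambda_k^2J_k-|M_k|^2\big),\tag{10}$$
where $\operatorname{div}_k$ is the divergence in the $k$th plane.

**Lower bound on $\Gamma$.** Keep the law of $\omega$ fixed. For $S\in[0,\infty)^m$, let $z_S=(\sqrt{S_k}\,\omega_k)_k+\xi$ and $\varphi_k(S)=\mathbf E\,|\mathbf E[\omega_k\mid z_S]|^2$. The mutual information $I(\omega;z_S)$ is concave in $S$, with partial derivatives $\frac12(\mathbf E|\omega_k|^2-\varphi_k(S))$ [27, 28]. Therefore
$$\sum_k(S_k'-S_k)\big(\varphi_k(S')-\varphi_k(S)\big)\ge0\qquad\text{for all }S,S'.$$

Take $S_k=\lambda_k^2J_k$ and $S_k'=\lambda_k^2J_k'$. The phases of $x$ and $y$ can be removed by fixed rotations of the coordinates. Thus $\mathbf E|M_k|^2=S_k\varphi_k(S)$ and $\mathbf E'|M_k'|^2=S_k'\varphi_k(S')$. By (10), $\varphi_k(S)=\langle R_k\rangle_K$. Now (6) gives
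$$\Gamma=\sum_k(S_k'-S_k)\big(\varphi_k(S')-\varphi_k(S)\big)+\sum_k\lambda_k^2\delta_k\big(\varphi_k(S')+\varphi_k(S)\big)\ge4\alpha.\tag{11}$$

**Upper bound on $\Gamma$.** Define
$$Y(z)=\sum_ku_k\big(2\langle z_k,M_k\rangle-\lambda_k^2J_k\big).$$
Integration by parts gives $\mathbf E'\langle M_k',M_k\rangle=\mathbf E'[\langle z_k,M_k\rangle-\operatorname{div}_kM_k]$. Together with (10), this yields $\mathbf E'Q(M')=\mathbf E'Q(M'-M)+\mathbf E'Y$. The same calculation under $q$ yields $\mathbf E\,Q(M)=\mathbf E\,Y$. Hence
$$\Gamma=(\mathbf E'Y-\mathbf E\,Y)+\mathbf E'Q(M'-M).\tag{12}$$

By (9), $\partial_\tau\log q$ equals $Y/4$ plus a constant. By (9) and (3), the Bhattacharyya coefficient of $q_\tau$ and $q_{\tau+\theta}$ is
$$\frac{\mathcal Z(K_{\tau+\theta/2})}{\sqrt{\mathcal Z(K_\tau)\mathcal Z(K_{\tau+\theta})}}=1-\frac{V\theta^2}8+o(\theta^2).$$
So the family $q_\tau$ has Fisher information $V$, and $\operatorname{Var}Y=16V$. By (8),
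$$\mathbf E'Y-\mathbf E\,Y\le4\sqrt{\varepsilon V}.\tag{13}$$

For the other term in (12), we compute $\partial_\tau H=\int(\partial_\tau q')\log r-\int(\partial_\tau q)\,r$. The densities depend on $\tau$ through $\lambda$ and through $\pi_K$.

The change of $\lambda$ contributes $-\frac12\sum_ku_k\operatorname{div}_k(qM_k)$ to $\partial_\tau q$, and likewise for $q'$. Since $\nabla\log r=M'-M$, it contributes $\frac12\mathbf E'Q(M'-M)$ to $\partial_\tau H$.

The change of $\pi_K$ has score $U=\sum_ku_kK_k(R_k(t')-\langle R_k\rangle_K)$. Under both laws, $U$ has mean zero and variance at most $V$. Altogether,
$$\partial_\tau H=\tfrac12\mathbf E'Q(M'-M)+\mathbf E'[U\log r]-\mathbf E[U(r-1)].$$
Since $r\log^2r\le(r-1)^2$, each of the last two terms is at most $\sqrt{\varepsilon V}$ in absolute value. Thus
$$\mathbf E'Q(M'-M)\le2\partial_\tau H+4\sqrt{\varepsilon V}.\tag{14}$$

**A differential inequality.** Combining (7) with (11)–(14) gives
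$$4\alpha\le2\partial_\tau H+16\sqrt{\varepsilon\beta\,\partial_\beta\alpha}.$$
Let $A(\beta)=\int_0^1\alpha\,d\tau$, which is nondecreasing. Integrating over $\tau$, and using (8) and Jensen's inequality, we get
$$4A\le2\varepsilon+16\sqrt{\varepsilon\beta A'}.$$

Put $\beta_0=e^{-3}/4$. If $A(\beta_0)\ge\varepsilon$, then $A^2\le64\varepsilon\beta A'$ throughout $[\beta_0,e\beta_0]$, and so
$$\frac1{A(\beta_0)}\ge\int_{\beta_0}^{e\beta_0}\frac{A'}{A^2}\,d\beta\ge\frac1{64\varepsilon}.$$
In either case, $A(\beta_0)\le64\varepsilon$. Finally, $\beta_0e^{\tau u_k}\ge\beta_1$, so (4) gives $A(\beta_0)\ge\beta_1\sum_k\delta_k\langle R_k\rangle_{\beta_1J}$. ∎

### D.3 Changing the moduli

Let $\tilde x$ have the moduli of $y$ and the phases of $x$, with arbitrary phases where $x_k=0$. Put $s_0=\sqrt{2/\beta_1}<35$.

**Lemma 4.** *For every $L\ge s_0$, there is $s\in[L,2L]$ with $-\log c_s(x,\tilde x)\le408\varepsilon$.*

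*Proof.* Let $\beta=s^{-2}\le\beta_1/2$. With coordinatewise products,
$$-\log c_s(x,\tilde x)=\tfrac12\log\mathcal Z(\beta J)+\tfrac12\log\mathcal Z(\beta J')-\log\mathcal Z(\beta\sqrt{JJ'}).$$

Let $E$ be the set of coordinates where one of $J_k,J_k'$ exceeds twice the other. On $E$, we have $\max(J_k,J_k')\le6\delta_k$. Let $\hat J,\hat J'$ be obtained by setting these coordinates to zero. Convexity of $\log\mathcal Z$, (4) and Lemma 3 give
$$\log\mathcal Z(\beta J)-\log\mathcal Z(\beta\hat J)\le\beta\sum_{k\in E}J_k\langle R_k\rangle_{\beta J}\le384\varepsilon.$$
The same holds for $J'$. Also, $\mathcal Z(\beta\sqrt{JJ'})\ge\mathcal Z(\beta\sqrt{\hat J\hat J'})$.

Let $v_k=\log(J_k'/J_k)$ outside $E$ and $v_k=0$ on $E$. With $f_\beta(\tau)=\log\mathcal Z(\beta e^{\tau v}\hat J)$, we obtain
$$-\log c_s(x,\tilde x)\le384\varepsilon+\tfrac12f_\beta(0)+\tfrac12f_\beta(1)-f_\beta(\tfrac12)\le384\varepsilon+\tfrac14\int_0^1f_\beta''(\tau)\,d\tau.$$

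For $\tau\in[0,1]$, we have $e^{\tau v_k}\hat J_k\le2J_k$ and $v_k^2e^{\tau v_k}\hat J_k\le3\delta_k$. The second bound follows from $\log^2\theta\le(1-\theta)^2/\theta$ for $\theta\in[\frac12,1]$. By (5), (4) and Lemma 3,
$$\int_{1/(4L^2)}^{1/L^2}f_\beta''(\tau)\,\frac{d\beta}\beta\le\frac3{L^2}\sum_k\delta_k\langle R_k\rangle_{\beta_1J}\le96\varepsilon.$$
The interval has $d\beta/\beta$-measure $\log4>1$. Hence it contains a $\beta$ with $\int_0^1f_\beta''\,d\tau\le96\varepsilon$. ∎

### D.4 Changing the phases: proof of Proposition 2

Both $\sqrt{1-\rho_s}$ and $\sqrt{1-c_s}$ satisfy the triangle inequality, since $\rho_s$ and $c_s$ are inner products of unit vectors. By data processing, $\rho_s$ is nondecreasing in $s$.

Lemma 4 with $L=s_0$ and Theorem 1 give $1-\rho_{2s_0}(x,\tilde x)\le204\varepsilon$. The hypothesis and $\rho\ge(1+\chi^2)^{-1/2}$ give $1-\rho_{2s_0}(x,y)\le\varepsilon/2$. Therefore $1-\rho_{2s_0}(\tilde x,y)\le225\varepsilon$.

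The displacement $\|z-tz\|^2=\sum_k|z_k|^2|1-\zeta_k(t)|^2$ depends only on the moduli of $z$. So Theorem 2 applies to $\tilde x$ and $y$, and gives $1-c_s(\tilde x,y)\le225\varepsilon$ for all $s\ge4s_0$.

For $L\ge140>4s_0$, choose $s$ by Lemma 4. Then
$$1-c_s(x,y)\le(\sqrt{408}+15)^2\varepsilon\le1300\varepsilon.\qquad∎$$

### D.5 Completing the proof

We pass from $b_\sigma$ to $\chi^2$ by hypercontractivity.

**Lemma 5.** *For $\sigma'\ge2\sigma$, we have $1+\chi^2_{\sigma'}(y\|x)\le\exp(b_\sigma(x,y)^2/\sigma'^2)$.*

*Proof.* Let $O$ be the Ornstein–Uhlenbeck operator with squared correlation $\theta=\sigma^2/\sigma'^2\le\frac14$. For positive $f$ and $r\ge1$, the inequalities of Nelson [25] and Borell [26] state that
$$\|Of\|_r\le\|f\|_{1+\theta(r-1)},\qquad\|Of\|_{-r}\ge\|f\|_{1-\theta(r+1)}.$$
Choose $r=(\theta^{-1}-1)/3$ and $a=2r\theta$. The exponents on the right are then $2a$ and $a$.

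Let $h$ be invariant and bounded above and away from zero. The function $v(z)=\mathbf E\,h^{1/a}(z+\sqrt{\sigma'^2-\sigma^2}\,\xi)$ is invariant. Apply Cauchy–Schwarz, then Nelson's inequality around $x$ and Borell's around $y$:
$$\rho_\sigma^2\le\mathbf E_xv^r\;\mathbf E_yv^{-r}\le\left(\frac{\mathbf E\,h(x+\sigma'\xi)^2}{(\mathbf E\,h(y+\sigma'\xi))^2}\right)^{r/(2a)}.$$
Since $r/(2a)=1/(4\theta)$, optimizing over $h$ gives $1+\chi^2_{\sigma'}(y\|x)\le\rho_\sigma^{-8\theta}$. This is the claim. ∎

**Proof of Theorem 3.** Let $b=b_\sigma(x,y)$ and $C=3\cdot10^4$. If $b=0$, the Haar mixtures coincide, so the orbits coincide and $d_s=0$.

Otherwise, put $\sigma'=L/140\ge200(\sigma+b)$. By Lemma 5, both $\chi^2$-divergences at noise level $\sigma'$ are at most $\varepsilon=2b^2/\sigma'^2$. After rescaling, Proposition 2 gives $s\in[L,2L]$ with $1-c_s\le1300\varepsilon\le\frac12$. Hence $-\log c_s\le2600\varepsilon$, and
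$$d_s^2\le2(280\sigma')^2\cdot2600\varepsilon\le C^2b^2.\qquad∎$$

**Proof of Corollary 4.** Write $\mathbb T=\bigcup_{i=1}^n\mathbb At_i$. The Haar mixture of $x$ for $\mathbb T$ is the average of the Haar mixtures of the points $t_ix$ for $\mathbb A$. Subadditivity of the square root gives
$$\rho_\sigma^{\mathbb T}(x,y)\le n\max_{i,j}\rho_\sigma^{\mathbb A}(t_ix,t_jy).$$
By Lemma 1, some pair $(t_ix,t_jy)$ has statistical distance $b\le\sigma\sqrt{8\log(n/(1-p))}$ for $\mathbb A$. Apply Theorem 3 to this pair with $L=2C(\sigma+b)$. The resulting $s$ is of the required size and satisfies $d_s\le s/2$. Thus $c_s^2\ge e^{-1/4}>\frac34=4\cdot\frac34\cdot\frac14$, and Corollary 1 applies. ∎
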